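# Decentralized Personalized Federated Learning for a Prescribed Device: A Fourth-Root Lower Bound and a Near-Optimal Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized personalized federated learning, a graph Laplacian penalty couples the local models. We ask how many devices must contribute their data so that one prescribed device can obtain its model to accuracy $\varepsilon$. Let $\kappa$ be the effective condition number of the problem. Polynomially many devices suffice for quadratic losses, and also for the centralized penalty. For general smooth strongly convex losses on a network, we show that the answer is $\varepsilon^{-\widetilde\Theta(\kappa^{1/4})}$. The lower bound holds on a binary tree, for all randomized algorithms, and already at constant accuracy. The upper bound holds for every network, dimension and degree of personalization.

**Keywords:** Federated Learning, Decentralized Optimization, Partial Participation, Lower and Upper Bounds, Local Algorithms

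## 1 Introduction

In personalized federated learning, device $i\in[n]$ has a loss $f_i:\mathbb R^d\to\mathbb R$ and a model $x_i$ of its own. The centralized formulation penalizes the distance of each model from the average [2]. Sadiev et al. [1] use a penalty that follows the communication network:

$$\min_{\mathbf x\in\mathbb R^{nd}}\ \sum_{i=1}^n f_i(x_i)+\frac\lambda2\langle \mathbf x,W\mathbf x\rangle ,\qquad W=\hat W\otimes I_d. \tag{1}$$

They determine, up to logarithms, how many rounds are needed to solve (1) when every device works in every round.

A user, however, needs only one block $x_o^*$ of the solution, and the network may be enormous. This raises a different question.

> *How many devices have to take part in computing the model of one prescribed device?*

Two cases are easy.

- If $\lambda=0$, device $o$ trains alone.
- With the centralized penalty, the other devices matter only through their average, which a small random sample estimates.

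With a network penalty, a distant device influences $o$ through a chain of nonlinear responses of the devices in between. It is not clear that sampling can replace them.

The closest earlier work is by Andoni, Krauthgamer and Pogrow [3]. They use random walks to estimate one coordinate of a Laplacian *linear* system to error $\varepsilon\|x^*\|_\infty$, at a cost polynomial in the condition number. They also show that this fails for general positive semidefinite matrices. For convex problems one can solve a truncated problem on a ball around the target [4], but the ball may be exponentially large in its radius. Nested and multilevel Monte Carlo methods [5, 6] avoid dependence on the degree, at a cost exponential in the nesting depth. For the usual fixed-point form of (1), that depth is of order $\kappa\log(1/\varepsilon)$.

### 1.1 Preliminaries

Throughout, $\hat W$ is the Laplacian of a connected undirected graph with nonnegative weights, and $\lambda>0$. The centralized penalty is the case $\hat W=I-\frac1n\mathbf 1\mathbf 1^\top$.

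**Assumption 1.** Each $f_i$ is $L$-smooth and $\mu$-strongly convex. The solution of (1) satisfies $\|x_i^*\|\le R$ and $\|\nabla f_i(x_i^*)\|\le LR$ for all $i$.

The gradient bound holds, for example, if each $x_i^*$ is within distance $R$ of the minimizer of $f_i$. We write

$$\Lambda=\lambda\lambda_{\max}(W),\qquad \kappa=\max\Big\{2,\ \frac{\min\{L,\Lambda\}}{\mu}\Big\}.$$

### 1.2 Participation

**Definition 1.** An *$N$-device algorithm* knows $\hat W,\lambda,L,\mu,R$ and the target $o$. It selects at most $N$ devices, adaptively and possibly at random, and learns the whole function $f_i$ of each. It then outputs $\hat x\in\mathbb R^d$. It is *$\varepsilon$-accurate* if $\mathbb E\|\hat x-x_o^*\|^2\le\varepsilon^2R^2$ on every instance satisfying Assumption 1.

Computation and the relaying of messages are free. No linear-span restriction is imposed.

## 2 Contributions

- *Lower bounds.* On a binary tree, $\varepsilon^{-\Omega(\kappa^{1/4})}$ devices are necessary (Section 3). At constant accuracy this is $\exp(\Omega(\kappa^{1/4}))$, so no bound polynomial or quasi-polynomial in $\kappa$ can hold for a prescribed device.
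- *Near-optimal algorithm.* On every network, $\varepsilon^{-\widetilde O(\kappa^{1/4})}$ devices suffice, independently of $n$, $d$ and the degrees (Section 4). The nesting depth falls from $\kappa$ to $\kappa^{1/4}$, below the square root usually associated with acceleration.
- *Separation.* The hardness needs both a network penalty and non-quadratic losses (Section 4.3).

| Losses | Penalty | Lower bound on $N$ | Upper bound on $N$ |
|---|---|---|---|
| quadratic | network | – | $O(\kappa^2\varepsilon^{-2}\log\frac1\varepsilon)$ |
| general | centralized | – | $O(\kappa^2\varepsilon^{-2})$ |
| general | network | $\varepsilon^{-\Omega(\kappa^{1/4})}$ | $\varepsilon^{-\widetilde O(\kappa^{1/4})}$ |

*Table 1. Number of participating devices. The tilde hides factors polynomial in $\log\kappa$ and $\log\log\frac1\varepsilon$. The first two rows follow from standard arguments.*

## 3 Lower Bounds

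**Theorem 1.** There are absolute constants $c,\kappa_0>0$ with the following property. Let $\min\{L,\lambda\}\ge\kappa_0\mu$ and $0<\varepsilon\le2^{-14}$. Then there are a dimension $d$ and a finite complete binary tree, with unweighted Laplacian $\hat W$ and root $o$, on which every $\varepsilon$-accurate $N$-device algorithm has

$$N\ \ge\ \exp\Big(c\,\kappa^{1/4}\log\frac1\varepsilon\Big).$$

The proof is in Appendix A. We describe the idea for $\lambda=L$.

The models store strings in registers indexed by $j=1,2,\dots$. Going down the tree, strings are repeatedly split into two random shares, as in recursive secret sharing [7]. Each increase of $j$ doubles the number of devices needed to learn a string. Going up, the losses recombine the shares by slowly rotating one configuration of points into another. The same rotation appears in the leapfrog lemma of discrete geometry [8].

A rotation spread over $m$ levels loses a fraction of order $1/m+m/\kappa$ of the signal. The best choice is $m=\sqrt\kappa$, with loss $\kappa^{-1/2}$. Between rotations, averaging over two children moves the signal by one step of a symmetric walk on the index $j$. The signal therefore survives over $\kappa^{1/4}$ indices.

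## 4 Algorithms

Section 4.1 treats a general fixed-point problem, and Section 4.2 applies the result to (1).

### 4.1 Path-Splitting Algorithm

Let $P$ be a stochastic matrix and let $0<\alpha\le\frac12$. Suppose that the maps $T_i:\mathbb R^d\to\mathbb R^d$ satisfy

$$\langle T_iy-T_iy',\,y-y'\rangle\ge(1+\alpha)\|T_iy-T_iy'\|^2 . \tag{2}$$

Each $T_i$ is then $(1+\alpha)^{-1}$-Lipschitz, so the system

$$z_i^*=T_i\big((Pz^*)_i\big),\qquad i\in[n], \tag{3}$$

has a unique solution. Assume that $\max_i\|z_i^*\|\le R$ and $\varepsilon\le\frac12$.

Let $K=\lceil2\alpha^{-1}\ln(2/\varepsilon)\rceil$. Let $X=(X_0,\dots,X_K)$ be a Markov chain with kernel $P$ and any initial law, and let $\mathbb E_t$ denote expectation given $X_0,\dots,X_t$. Define

$$u_{K+1}=0,\qquad u_t=T_{X_t}(\mathbb E_tu_{t+1}).$$

Backward induction gives $\|u_t-z^*_{X_t}\|\le(1+\alpha)^{t-K-1}R$. Hence

$$\|u_t\|\le2R,\qquad\|u_0-z^*_{X_0}\|\le\varepsilon R/2. \tag{4}$$

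We split the equation for $u$ into a nonlinear part that involves one path and a linear part that involves conditional expectations. Splitting by scenarios goes back to progressive hedging [9]. The new step is a change of variables that makes the linear part small.

Let $\mathcal H$ be the space of square-integrable random sequences $y=(y_0,\dots,y_K)$, with $\|y\|^2=\mathbb E\sum_t\|y_t\|^2$. They may depend on $X$ and on auxiliary randomness. The operators $\Delta_t=\mathbb E_t-\mathbb E_{t-1}$ are mutually orthogonal projections on $\mathcal H$, and they commute with deterministic matrices.

Put $\beta=1-\sqrt\alpha$. With the convention $v_{-1}=v_{K+1}=0$, define

$$(Cv)_t=v_t-\beta v_{t-1},\qquad(Dv)_t=v_t-v_{t+1},\qquad B(v)_t=T_{X_t}^{-1}(v_t)-v_t ,$$

where $B$ may be set-valued. Let $e_0,\dots,e_K$ be the standard basis of $\mathbb R^{K+1}$. For $1\le t\le K$ set

$$m_t=C^{-\top}e_{t-1}=\sum_{i<t}\beta^{t-1-i}e_i,\qquad M_t=m_te_t^\top-e_tm_t^\top ,$$

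and set $M_0=M_{K+1}=0$. The two parts of the splitting are

$$A=C^{-\top}(D+B)\,C^{-1},\qquad S=\sum_{t=1}^KM_t\Delta_t=\sum_{t=0}^K(M_t-M_{t+1})\mathbb E_t .$$

**Lemma 1.**

1. On each path, $A$ is maximal monotone and $\frac14$-strongly monotone.
2. $S$ is skew-adjoint, and $\|S\|\le\max_t\|M_t\|\le\alpha^{-1/4}$.
3. The sequence $y^*=Cu$ satisfies $0\in Ay^*+Sy^*$.

*Proof.* (1) By (2), $B$ is $\alpha$-strongly monotone. Minty's theorem says that a monotone operator $B$ is maximal exactly when $I+B$ is onto. This holds here because each $T_i$ is defined everywhere. Maximality is preserved by adding a monotone linear map and by an invertible congruence [10].

For a deterministic sequence $v$,

$$\langle Dv,v\rangle=\tfrac12\|v_0\|^2+\tfrac12\sum_{t=0}^K\|v_t-v_{t+1}\|^2.$$

Since $(Cv)_t=\beta(v_t-v_{t-1})+\sqrt\alpha\,v_t$, we get $\|Cv\|^2\le4\big(\langle Dv,v\rangle+\alpha\|v\|^2\big)$. This gives the strong monotonicity.

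(2) Each $M_t$ is skew. Since $m_t\perp e_t$, we have $\|M_t\|=\|m_t\|\le(1-\beta^2)^{-1/2}\le\alpha^{-1/4}$. The claim follows from the orthogonality of the $\Delta_t$.

(3) For $t<K$, the set $(Du+B(u))_t$ contains

$$\mathbb E_tu_{t+1}-u_{t+1}=-\Delta_{t+1}u_{t+1}=-\Delta_{t+1}y^*_{t+1}.$$

For $t=K$ it contains $0$. Thus $Ay^*\ni-\sum_tm_t\Delta_ty^*_t$. The variable $m_t^\top y^*$ depends only on $X_0,\dots,X_{t-1}$, so $\Delta_t$ annihilates it. Therefore $\sum_tm_t\Delta_ty_t^*=Sy^*$. ∎

Set

$$\eta=\tfrac12\alpha^{1/4},\qquad N_0=\big\lceil(512(K+1)/\eta)^2\big\rceil,\qquad\mathcal J=(I+\eta A)^{-1}.$$

The resolvent $\mathcal J$ is defined everywhere and is nonexpansive. Evaluating it on a path requires only the maps $T_i$ on that path.

Algorithm 1 is Tseng's forward–backward–forward method [11] for $A+S$. The iterates are evaluated only on the paths where they are needed, as in [12]. Conditional expectations are estimated by telescoping over earlier iterates, as in multilevel Picard schemes [5].

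> **Algorithm 1** (`PS`)
>
> **Input:** a path $X$ and a depth $\bar k$. Set $Y^0=0$.
>
> **For** $k=0,\dots,\bar k-1$:
>
> 1. For each $1\le l\le k$ and $0\le t\le K$, draw $16^{k-l}N_0$ paths that agree with $X$ up to time $t$ and then continue independently according to $P$. Run `PS` with depth $l$ and fresh randomness on each. Let $\hat V_{l,t}$ be the mean, over these runs, of the last iterate minus the one before it.
> 2. Set $\hat S^k=\sum_{l=1}^k\sum_{t=0}^K(M_t-M_{t+1})\hat V_{l,t}$.
> 3. If $k$ is even, set $Y^{k+1}=\mathcal J(Y^k-\eta\hat S^k)$. If $k$ is odd, set $Y^{k+1}=Y^k-\eta(\hat S^k-\hat S^{k-1})$.
>
> **Output:** $Y^0,\dots,Y^{\bar k}$.

**Theorem 2.** Let $\bar k$ be the smallest even integer that is at least $\frac{32}\eta\ln\frac{8\sqrt{K+1}}{\varepsilon}$. Then

$$\mathbb E\|Y_0^{\bar k}-z^*_{X_0}\|^2\le\varepsilon^2R^2,$$

and Algorithm 1 uses at most $\exp\big(O(\alpha^{-1/4}\log K\,\log\frac K\varepsilon)\big)$ of the maps $T_i$.

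*Proof.* **Exact step.** For $y\in\mathcal H$, let $\bar y=\mathcal J(y-\eta Sy)$ and $y^+=\bar y-\eta S(\bar y-y)$. Since $y^*=\mathcal J(y^*-\eta Sy^*)$ and $\eta\|S\|\le\frac12$, we have $\|\bar y-y^*\|\le\frac32\|y-y^*\|$. Moreover, $y-y^+\in\eta(A+S)\bar y$. By Lemma 1,

$$\begin{aligned}\|y^+-y^*\|^2&=\|y-y^*\|^2-2\langle y-y^+,\bar y-y^*\rangle+\|y^+-\bar y\|^2-\|y-\bar y\|^2\\&\le\|y-y^*\|^2-\tfrac\eta2\|\bar y-y^*\|^2-\tfrac34\|y-\bar y\|^2\\&\le(1-\tfrac\eta4)\|y-y^*\|^2.\end{aligned}$$

Let $\zeta_k=\eta\|\hat S^k-SY^k\|$. For even $k$, comparison with the exact step from $Y^k$ gives

$$\begin{aligned}\|Y^{k+1}-y^*\|&\le\tfrac32\|Y^k-y^*\|+\zeta_k,\\ \|Y^{k+2}-y^*\|&\le(1-\tfrac\eta8)\|Y^k-y^*\|+\tfrac52\zeta_k+\zeta_{k+1}.\end{aligned} \tag{5}$$

**Sampling error.** Put $V^l=Y^l-Y^{l-1}$. Given $X_0,\dots,X_t$, the samples that form $\hat V_{l,t}$ are independent and have the conditional law of $V^l$. Hence

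$$\|\hat V_{l,t}-\mathbb E_tV^l\|\le4^{l-k}\|V^l\|/\sqrt{N_0}.$$

Using $\eta\|M_t-M_{t+1}\|\le1$ and $Y^k=\sum_{l\le k}V^l$, we obtain

$$\zeta_k\le\frac{\eta}{512}\sum_{l=1}^k4^{l-k}\|V^l\|. \tag{6}$$

**Induction.** Let $q=1-\eta/32$. We claim that $\|Y^k-y^*\|$ is at most $q^k\|y^*\|$ for even $k$, and at most $2q^k\|y^*\|$ for odd $k$. This holds for $k=0$.

Whenever the claim holds up to an index $k$, we have $\|V^l\|\le4q^l\|y^*\|$ for $l\le k$. Then (6) gives $\zeta_k\le\frac\eta{64}q^k\|y^*\|$. The two lines of (5) now extend the claim in turn, because

$$\tfrac32+\tfrac\eta{64}\le2q,\qquad1-\tfrac\eta8+\tfrac{7\eta}{128}\le q^2.$$

By (4), $\|y^*\|\le4R\sqrt{K+1}$, so $\|Y^{\bar k}-y^*\|\le\varepsilon R/2$. Since $y_0^*=u_0$, the error bound follows from (4).

**Cost.** Let $c_k$ count the paths handled by a call of depth $k$. Then $c_0=1$ and

$$c_{k+1}=c_k+(K+1)N_0\sum_{l=1}^k16^{k-l}c_l .$$

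Induction gives $c_k\le(4(K+1)N_0)^k=K^{O(k)}$. Each path involves at most $K+1$ maps. ∎

### 4.2 Convergence Analysis – Near-Optimal Algorithm

**Theorem 3.** For every Laplacian $\hat W$, every $\lambda>0$, every target $o$ and every $\varepsilon\le\frac12$, there is an $\varepsilon$-accurate $N$-device algorithm with

$$\log N=O\Big(\kappa^{1/4}\,\log\frac\kappa\varepsilon\,\log\big(\kappa\log\tfrac2\varepsilon\big)\Big).$$

*Proof.* We write the optimality condition of (1) in the form (3) with $\alpha=1/\kappa$. As in [1], small and large $\lambda$ are treated separately. The matrix $Q=I-\hat W/\lambda_{\max}(W)$ is stochastic, because $0\le\hat w_{ii}\le\lambda_{\max}(W)$.

**Case 1: $\Lambda\le L$.** The optimality condition is $\nabla f_i(x_i^*)+\Lambda(x_i^*-(Qx^*)_i)=0$. This is (3) with $P=Q$, $z^*=x^*$ and $T_i=(I+\nabla f_i/\Lambda)^{-1}$. Strong convexity gives (2). Apply Theorem 2 with $X_0=o$.

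**Case 2: $\Lambda>L$.** Let $T_i=I-\nabla f_i/L$, and let

$$P=\Big(I+\frac\lambda L\hat W\Big)^{-1}=\frac L{L+\Lambda}\sum_{k\ge0}\Big(\frac\Lambda{L+\Lambda}\Big)^kQ^k ,$$

which is stochastic. The map $T_i$ is the gradient of a convex $(1-\mu/L)$-smooth function. Therefore

$$\|T_iy-T_iy'\|^2\le(1-\mu/L)\langle T_iy-T_iy',y-y'\rangle,$$

and (2) follows. With $z_i^*=T_i(x_i^*)$, the optimality condition reads $x^*=Pz^*$. So (3) holds, and $\|z_i^*\|\le2R$.

Draw $X_0$ from row $o$ of $P$, so that $x_o^*=\mathbb Ez^*_{X_0}$. Average $\lceil16/\varepsilon^2\rceil$ independent outputs of Theorem 2, applied with accuracy $\varepsilon/4$ and radius $2R$. The algorithmic error and the sampling error are each at most $\varepsilon R/2$ in root mean square. ∎

**Remark 1.** Given $\lambda_{\max}(W)$, the algorithm explores the network only by random walks from $o$. In Case 2, one step of $P$ crosses at most $\Lambda/L$ edges on average, and the devices in between only relay messages.

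### 4.3 Two polynomial cases

The next result is included for comparison. Part (a) uses the random-walk method of von Neumann and Ulam (see [3]), and part (b) uses sample average approximation.

**Proposition 1.** (a) If all $f_i$ are quadratic, $O(\kappa^2\varepsilon^{-2}\log\frac1\varepsilon)$ devices suffice. (b) For the centralized penalty, $O(\kappa^2\varepsilon^{-2})$ devices suffice.

*Proof.* (a) The maps $T_i$ of Section 4.2 are affine. Along one path, set $\hat u_{K+1}=0$ and $\hat u_t=T_{X_t}(\hat u_{t+1})$. Then $\mathbb E_t\hat u_t=u_t$. By orthogonality, $v_t=\mathbb E\|\hat u_t-u_t\|^2$ satisfies

$$v_t\le(1+\alpha)^{-2}\big(v_{t+1}+O(R^2)\big).$$

Hence $v_0=O(\kappa R^2)$, and it suffices to average $\hat u_0$ over $O(\kappa/\varepsilon^2)$ paths.

(b) Let $\bar x$ be the mean of the $x_i^*$, and let $\pi_i=(I+\nabla f_i/\lambda)^{-1}$. This map is $\frac\lambda{\lambda+\mu}$-Lipschitz, and $x_i^*=\pi_i(\bar x)$. Also $\|x_i^*-\bar x\|\le\min\{2,L/\lambda\}R$.

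Sample $i_1,\dots,i_N$ uniformly, and let $\tilde x$ be the fixed point of $\frac1N\sum_k\pi_{i_k}$. Then

$$\|\tilde x-\bar x\|\le\Big(1+\frac\lambda\mu\Big)\Big\|\frac1N\sum_kx^*_{i_k}-\bar x\Big\|.$$

The right side has root mean square at most $3\kappa R/\sqrt N$. Output $\pi_o(\tilde x)$. ∎

## 5 Conclusion

The network penalty avoids global averaging, but it can greatly increase the number of devices whose data one user needs. In the worst case, the logarithm of that number is $\kappa^{1/4}\log\frac1\varepsilon$, up to logarithmic factors.

Two questions remain open. First, for $\varepsilon\le1/\kappa$ the bounds on $\log N$ still differ by a factor $\log(\kappa\log\frac1\varepsilon)$. Second, the hard instance has exponentially many devices and a very large dimension. Our results do not determine the complexity when $n$ or $d$ is restricted.

## Appendix A. Proof of Theorem 1

The notation of Section 4 is not used here. Replace $L$ by $\min\{L,\lambda\}$, which only shrinks the class of instances, and put

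$$\kappa=L/\mu,\qquad s=\lambda/L\ge1,\qquad\theta=1-1/\kappa.$$

A binary tree has $\lambda_{\max}(W)\le6$, so this $\kappa$ is at least one sixth of the one in the theorem. By scaling, it suffices to treat one value of $R$.

### A.1 The network

We first work on the infinite binary tree with root $o$. Write $|v|$ for the depth of $v$, and let

$$\mathcal Lg(v)=\sum_{v'\sim v}\big(g(v')-g(v)\big),\qquad P=(I-s\mathcal L)^{-1}.$$

Run the continuous-time walk with generator $\mathcal L$ from $u$, and stop it at an independent exponential time of mean $s$. Let $V$ be its final position, $D$ its number of jumps, and $Z=|V|-|u|$. For bounded $g$,

$$Pg(u)=\mathbb Eg(V)=g(u)+s\,\mathbb E\mathcal Lg(V). \tag{7}$$

The depth has drift at least $1$, and the jump rate is at most $3$. Therefore

$$\mathbb EZ\ge s,\qquad|Z|\le D,\qquad\mathbb ED\le3s,\qquad\mathbb ED^2\le21s^2. \tag{8}$$

Let $G\ge1$ be an absolute constant, to be fixed in Lemma 3, and take $\kappa_0$ large in terms of $G$. Define

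$$m=\lceil s\sqrt\kappa\rceil,\quad\omega=\frac\pi{2m},\quad\gamma=\frac G{s\kappa},\quad\delta=\sqrt{1-e^{-2\gamma m}},\quad\rho=\sqrt{\frac{1-\delta}{1+\delta}}.$$

For $\kappa\ge\kappa_0$ we have

$$\frac{2G}\kappa\le s\omega\le\frac2{\sqrt\kappa},\qquad\kappa^{-1/4}\le\delta\le2\sqrt G\,\kappa^{-1/4}\le\frac1{2G}. \tag{9}$$

A *head* is a vertex $w$ of depth $km+1$, where $k\ge0$. Its *block* consists of the vertices of its subtree of depth at most $(k+1)m$. Its *sign* is $+1$ if it is a left child and $-1$ otherwise. For every vertex $v$, put $t_w(v)=|v|-km$.

We also count $o$ as a head, with block $\{o\}$ and $t_o(v)=|v|+m$. For $w\ne o$, the *parent head* $w'$ is the head of the block containing the parent of $w$. Thus $t_{w'}=t_w+m$.

### A.2 The hidden bit

Fix an integer $J\ge1$. Put $J_o=2J$ and $J_w=J_{w'}+1$. Each head $w$ has *registers* $(w,j,\tau)$, where $1\le j\le J_w$ and $\tau=\pm1$. Register $r$ holds a binary string $\xi(r)$.

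The strings are generated from a bit $b$. At the root, $\xi(o,j,\tau)=0$ for $j\le J$, and $\xi(o,j,\tau)=b$ for $j>J$.

Let $w\ne o$ have sign $\sigma$. For $1\le j\le J_w$, the *gate* $(w,j)$ has the two *inputs* $(w,j,\pm1)$. Its *outputs* are $(w',j-1,-\sigma)$ and $(w',j+1,\sigma)$, whichever exist. Let $A$ and $B$ be the strings in these two outputs, with a missing output read as the empty string. Draw a fresh uniform string $U$ of the same length as $B$, and set

$$\xi(w,j,+1)=(A,U),\qquad\xi(w,j,-1)=(A,U\oplus B). \tag{10}$$

All string lengths are deterministic. Every register of $w'$ is an output of exactly one gate of $w$, except $(w',1,\sigma)$. We call the string in that register the *public string* of $w$.

An assignment of strings of the correct lengths to the registers of $w$ and $w'$ is *valid* if every gate of $w$ has the form (10). Changing $A$ changes both inputs, and changing $B$ changes at least one. This gives the following property.

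> **(∗)** At each gate, two valid assignments differ in at least as many inputs as outputs.

**Lemma 2.** For any set $\mathcal S$ of fewer than $2^J$ heads other than $o$, the joint law of their public strings does not depend on $b$.

*Proof.* Let $\Xi_j^\tau(w)$ consist of $\xi(w,j,\tau)$ and all $\xi(w,i,\pm1)$ with $i<j$. Let $w\neq o$ have sign $\sigma$, and let $1\le j\le J$. We prove the following claim.

*If the subtree of $w$ contains fewer than $2^j$ elements of $\mathcal S$, then the law of their public strings, given the strings of $w'$, depends only on $\Xi_j^\sigma(w')$.*

The claim is trivial for subtrees that miss $\mathcal S$, so we can use induction upward. At most one child head of $w$ has $2^{j-1}$ or more elements of $\mathcal S$ in its subtree. Let $\tau$ be its sign, or any sign if there is no such head.

The subtrees of the child heads are conditionally independent given the strings of $w$. Apply the claim with $j$ to the exceptional child head, and with $j-1$ to the others. If $j=1$, the others miss $\mathcal S$. It follows that the law of the observed strings strictly below $w$ depends only on $\Xi_j^\tau(w)$.

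Each of $U$ and $U\oplus B$ is uniform. So the law of $\Xi_j^\tau(w)$ depends only on the outputs of the gates $i<j$ and on the string $A$ of gate $j$. All of these belong to $\Xi_j^\sigma(w')$, as does the public string of $w$. This proves the claim.

Finally, apply the claim with $j=J$ to the two children of $o$. Their subtrees are independent given $b$, and $\Xi_J^{\pm1}(o)$ consists of zeros. ∎

### A.3 Amplitudes

For a head $w$, define $h_w(v)=0$ if $t_w(v)\le m$. Otherwise set

$$h_w(v)=\sigma\,(1-2^{m-t_w(v)}),$$

where $\sigma$ is the sign of the vertex with $t_w=m+1$ on the path from $o$ to $v$. Direct substitution gives $\mathcal Lh_w=0$ on the whole tree.

For $r=(w,j,\tau)$, define

$$a_r(v)=\rho^j\,e^{\gamma t_w(v)}\,\sin\big(\omega t_w(v)\big)\,\big(1+\tau\delta h_w(v)\big)$$

if $v$ is in the subtree of $w$ and $t_w(v)<2m$. Otherwise set $a_r(v)=0$. Then $0\le a_r\le2\rho^j$. On the block of $w$, only the registers of $w$ and $w'$ have nonzero amplitudes. Put

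$$g_r=\theta Pa_r-a_r .$$

**Lemma 3.** For a sufficiently large absolute constant $G$, the following holds at every vertex $u$ of the block of $w$.

1. $g_r(u)\ge0$ for every register $r$ of $w$.
2. $a_r(u)g_r(u)+a_{r'}(u)g_{r'}(u)\ge0$ whenever $r$ is an input and $r'$ is an output of the same gate of $w$.

*Proof.* Write $t=t_w(u)\in[1,m]$, $S=\sin\omega t$ and $C=\cos\omega t$. Let $j$ be the index of $r$. The constants in $O(\cdot)$ are absolute and do not depend on $G$.

**Shapes.** Swap the two subtrees below every vertex with $t_w=m$. This automorphism fixes $u$ and negates $h_w$. In computing $g_r(u)$, we may therefore replace $a_r$ by $\rho^je^{\gamma t_w}q$. Here $q=\sin(\omega t_w)$ on the part of the subtree of $w$ where $t_w<2m$, and $q=0$ elsewhere.

If $w\ne o$ has sign $\sigma$, an output has the form $r'=(w',j+\tau\sigma,\tau)$. The definitions give $\rho^{\tau\sigma}e^{\gamma m}=(1+\tau\sigma\delta)^{-1}$. Hence

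$$a_{r'}=\rho^je^{\gamma t_w}q'\chi,\qquad\chi=\frac{1+\tau\delta h_{w'}}{1+\tau\sigma\delta}.$$

Here $q'=\cos(\omega t_w)$ on the part of the subtree of $w'$ where $t_w<m$, and $q'=0$ elsewhere.

Both $q$ and $q'$ take values in $[0,1]$ and change by at most $\omega$ along an edge. The function $\chi$ is positive and harmonic, with $|\chi-1|\le4\delta$ and $|\chi(u)-1|\le2^{-t}$.

**Exponential factor.** Let $\phi$ be $q$ or $q'\chi$. Let $\tilde g$ be the corresponding value $g_r(u)$ or $g_{r'}(u)$, divided by $\theta\rho^je^{\gamma t}$. Then

$$\tilde g=\mathbb E\big[e^{\gamma Z}\phi(V)\big]-\phi(u)/\theta.$$

We have $|\phi(V)-\phi(u)|\le3\omega D+8\delta$. By (8) and (9), this gives $\mathbb E[Z\phi(V)]\ge s\phi(u)-O(s\delta)$. Using $e^{\gamma Z}\ge1+\gamma Z$, (7) and $G\delta\le1$, we obtain

$$\tilde g\ \ge\ s\,\mathbb E\mathcal L\phi(V)+\frac{G\phi(u)-O(1)}\kappa. \tag{11}$$

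**Laplacians.** Put $z=|v|-|u|$. For every vertex $v$,

$$\begin{aligned}\mathcal Lq(v)&\ge\omega C\,\mathbf 1[v\text{ is in the subtree of }w]-\omega^2(|z|+2),\\ \mathcal Lq'(v)&\ge-\omega S-\omega^2(|z|+2).\end{aligned}$$

Where the function is positive, these follow from Taylor's formula at the two children and the parent. If the root is such a point, the first-order term vanishes there, so its missing parent causes no error. Where the function is zero, its Laplacian is nonnegative. This is enough for the first bound too, because a zero of $q$ inside the subtree of $w$ has $\omega|z|\ge\omega m>1$.

The function $\chi$ is constant on $\{t_w\le0\}$. On an edge between the levels $t_w=i-1$ and $t_w=i\ge1$, it changes by at most $2^{-i}$, while $q'$ changes by at most $\omega^2i$. The product rule and $\mathcal L\chi=0$ therefore give

$$\mathcal L(q'\chi)\ge\chi\,\mathcal Lq'-\tfrac32\omega^2.$$

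By gambler's ruin, the walk from $u$ ever leaves the subtree of $w$ with probability at most $2^{-t}$. Also $\mathbb E\chi(V)=\chi(u)$, and $s\omega^2\,\mathbb E(|Z|+2)=O(1/\kappa)$. Substituting into (11) yields

$$\begin{aligned}\tilde g_r&\ge s\omega C(1-2^{-t})+\frac{GS-O(1)}\kappa,\\ \tilde g_{r'}&\ge-s\omega S\chi(u)+\frac{GC\chi(u)-O(1)}\kappa.\end{aligned}$$

**Conclusion.** Since $s\omega/2\ge G/\kappa$ and $S+C\ge1$, we have $\tilde g_r\ge(G-O(1))/\kappa$.

The expression in part 2 is a positive multiple of

$$S\tilde g_r+C\chi(u)\tilde g_{r'}\ \ge\ s\omega SC\big(1-2^{-t}-\chi(u)^2\big)+\frac{G/4-O(1)}\kappa ,$$

where we used $\chi(u)\ge\frac12$. Since $\chi(u)^2\le1+3\cdot2^{-t}$ and $S\le\omega t$, the first term on the right is at least $-4s\omega^2t2^{-t}\ge-O(1/\kappa)$. Both parts follow for large $G$. ∎

### A.4 The losses

Let $H=\lceil s\kappa/\varepsilon\rceil$, and keep only the registers of heads of depth at most $H$. Give $\mathbb R^d$ an orthonormal basis $e_{r,\xi}$, indexed by a kept register $r$ and a string $\xi$ of its length. Define

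$$p(v)=\sum_ra_r(v)\,e_{r,\xi(r)}.$$

At most four registers of each index contribute. Hence

$$\|p(v)\|^2\le16\sum_{j\ge1}\rho^{2j}\le8/\delta=:R_0^2.$$

Let $u$ lie in the block of $w$, with $|u|\le H$. Let $\Pi_u$ be the projection onto the coordinates of the registers of $w$ and $w'$. Let $\mathcal K_u$ be the convex hull of the vectors

$$k(\xi')=\sum_{r\text{ a register of }w\text{ or }w'}g_r(u)\,e_{r,\xi'(r)},$$

where $\xi'$ ranges over the valid assignments that have the true public string of $w$. For $u=o$, use only the registers of $o$ and allow all assignments. Set

$$f_u(x)=\frac L2\|x\|^2-\frac{L-\mu}2\,\operatorname{dist}^2(\Pi_ux,\mathcal K_u).$$

Half the squared distance to a closed convex set is convex and $1$-smooth. So $f_u$ is $L$-smooth and $\mu$-strongly convex, and

$$\nabla f_u(x)=Lx-(L-\mu)\Phi_u(x),\qquad\Phi_u(x)=\Pi_ux-\operatorname{proj}_{\mathcal K_u}(\Pi_ux),$$

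where $\Phi_u$ is nonexpansive. For $|u|>H$, set $f_u(x)=\frac L2\|x\|^2$ and $\Phi_u=0$.

Each loss depends on the strings only through at most one public string.

**Lemma 4.** For $|u|\le H$, we have $\Phi_u(\theta Pp(u))=p(u)$.

*Proof.* By definition, $\Pi_u\theta Pp(u)=p(u)+k(\xi)$. For any admissible $\xi'$,

$$\langle p(u),\,k(\xi')-k(\xi)\rangle=-\sum_{r:\ \xi'(r)\ne\xi(r)}a_r(u)g_r(u).$$

The public register does not occur in this sum. By (∗), each differing output can be paired with its own differing input of the same gate. Lemma 3 shows that the pairs and the remaining registers all contribute nonnegatively to the sum.

The inner product is therefore nonpositive. So $k(\xi)$ is the projection of $p(u)+k(\xi)$ onto $\mathcal K_u$. ∎

### A.5 The finite tree

Take the complete binary tree of depth $H'=H+\lceil7s\sqrt H\rceil$, with the losses above, and let $x^*$ solve (1).

**Lemma 5.** Assumption 1 holds with $R=4R_0$, and $\|x_o^*-\theta Pp(o)\|\le\varepsilon R$.

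*Proof.* Let $P'=(I+s\hat W)^{-1}$ and $z_u=\Phi_u(x_u^*)$. The optimality condition is $x^*=\theta P'z$.

The walks on the finite and infinite trees can be coupled until they reach depth $H'$. For $|u|\le H$, (8) and Markov's inequality give

$$\|P'(u,\cdot)-P(u,\cdot)\|_1\le\frac{42s^2}{(H'-H)^2}\le\frac1H.$$

Put $E_u=\|z_u-p(u)\|/R_0$. For $|u|>H$ we have $E_u\le1$. For $|u|\le H$, Lemma 4 gives

$$E_u\le\frac{\|x_u^*-\theta Pp(u)\|}{R_0}\le\theta(P'E)_u+\frac1H. \tag{12}$$

Consider the two functions $\bar E_u=1$ and $\bar E_u=(|u|+3s\kappa)/H$. Each is at least $1$ for $|u|>H$, and each satisfies $\theta P'\bar E+1/H\le\bar E$. For the first this uses $H\ge\kappa$. For the second it uses that a step of $P'$ increases the depth by at most $2s$ on average.

By (12), a positive maximum of $E-\bar E$ would be at most $\theta$ times itself. Hence $E\le\bar E$ for both choices.

The first choice gives $\|z_u\|\le2R_0$. It follows that $\|x_u^*\|\le2R_0$ and $\|\nabla f_u(x_u^*)\|\le4LR_0$. The second choice, together with (12), gives

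$$\|x_o^*-\theta Pp(o)\|\le3s\kappa R_0/H\le\varepsilon R .\qquad∎$$

### A.6 Completion of the proof

Let $J$ be the largest integer with $\rho^J>64\varepsilon$. Since $\rho\ge\frac12$ and $\varepsilon\le2^{-14}$, we have $\rho^J\le128\varepsilon\le\sqrt\varepsilon$. Also $\ln(1/\rho)\le2\delta$. By (9),

$$J\ \ge\ \frac{\ln(1/\varepsilon)}{4\delta}\ \ge\ \frac{\kappa^{1/4}\ln(1/\varepsilon)}{8\sqrt G}. \tag{13}$$

The vector $y_b=\Pi_o\theta Pp(o)$ depends only on $b$. By Lemma 3, its coefficient in a register of index $j$ is $a_r(o)+g_r(o)\ge\rho^j$. Therefore

$$\|y_0-y_1\|^2\ \ge\ 4\sum_{j=J+1}^{2J}\rho^{2j}\ \ge\ \frac{\rho^{2J}}{2\delta}\ =\ \frac{\rho^{2J}R^2}{256}\ >\ (4\varepsilon R)^2. \tag{14}$$

Suppose that an $\varepsilon$-accurate algorithm selects fewer than $2^J$ devices. We may let each selection reveal the public string of the device's block, if there is one, since that string determines the loss.

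Fix the algorithm's internal randomness. The probability of any given transcript is the probability that a fixed set of fewer than $2^J$ public strings takes given values. By Lemma 2, this does not depend on $b$. So $\hat x$ has the same law for $b=0$ and $b=1$.

By accuracy and Lemma 5,

$$\big(\mathbb E\|\Pi_o\hat x-y_b\|^2\big)^{1/2}\le2\varepsilon R\qquad\text{for }b=0,1.$$

The triangle inequality gives $\|y_0-y_1\|\le4\varepsilon R$, which contradicts (14). Hence $N\ge2^J$, and (13) proves Theorem 1. ∎
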